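\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{The Price of Being \textit{Always} Group Fair:\\ A Tight Two-Thirds Bound on Exposure for Disjoint Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized ranking can meet group quotas on each page on average and still break them in every draw. Gorantla, Mehrotra, Deshpande, and Louis round such a ranking to one that always meets the quotas. They preserve each item's probability of being on each page, and an $\alpha$ fraction of the utility. For pages of size $k$, their $\alpha$ can be as small as $1/k$.

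We determine how much of this loss is necessary. Against the fractional ranking, $\alpha$ is the best possible worst-case guarantee when page probabilities are constrained. If items care only about their expected exposure and the groups are disjoint, most of the loss can be avoided. We give a polynomial-time algorithm that always meets the quotas and keeps $2/3$ of \emph{every} item's exposure, for any page sizes and any non-increasing position discounts. The fraction rises to $2/(3-\lambda)$ if, on each page after the first, the last discount is at least $\lambda$ times the first. We construct matching examples for every $\lambda<1$. For DCG and pages of equal size the guarantee is at least $10/11$, whereas $\alpha$ tends to $0$ as $k$ grows. Disjointness is needed: with two levels of nested groups, the best worst-case fraction falls back to $\alpha$.
\end{abstract}

\section{Introduction}\label{sec:intro}

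A ranking platform may owe something both to individual items and to groups. Individuals are protected by randomization, which lets items of similar merit receive similar exposure \cite{SJ18,BGW18}. Groups are protected by quotas, such as bounds on the number of their members on each page \cite{GDL21}. If the quotas need only hold in expectation, then one linear program handles both requirements. However, a user sees a single draw, and that draw may be far from the quotas.

Gorantla, Mehrotra, Deshpande, and Louis \cite{GMDL23} show how to round the linear program so that the quotas hold in every draw. For pages of size $k$ and position discounts $v_1\ge v_2\ge\cdots$ satisfying a regularity condition, they keep a fraction
\[
\alpha=\frac{v_1+\dots+v_k}{k\,v_1}
\]
of its utility. For discounted cumulative gain (DCG), this is about $0.81$ at $k=2$ and $0.64$ at $k=4$, and it tends to $0$ as $k$ grows. For steep discounts it approaches $1/k$. The next example shows that some loss is unavoidable.

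\begin{example}[\textbf{Always being fair can cost a third of the exposure}]\label{ex:intro}
There are three groups $\{g,\bar g\}$, $\{h\}$, $\{f\}$, three pages $\{1\}$, $\{2,3\}$, $\{4\}$, and discounts $(1,1,0,0)$. The second page must show exactly one of $g,\bar g$. The first page may not show $h$, and the third may not show $f$.

Choosing uniformly between $(g,h,f,\bar g)$ and $(f,g,\bar g,h)$ meets these quotas in expectation. It gives exposure $1$ to $g$ and $\frac12$ to $h$. Now suppose that a ranking meeting the quotas has both $g$ and $h$ in its top two positions. It must begin $(g,h,\bar g)$, which leaves $f$ on the third page, a contradiction. So in any ranking that meets the quotas, $g$ and $h$ together receive at most $1$, rather than $\frac32$.
\end{example}

\noindent There is a wide gap between $2/3$ and $1/k$, and it leads to the question we study: \emph{Given a randomized ranking that is group fair on average, how much of each item's exposure, and of the utility, can be kept by one that is group fair always?}

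\subsection{Our Contributions}

For disjoint groups, we show that Example~\ref{ex:intro} is the worst case for exposure. One can keep $2/3$ of the exposure of all items at once, in polynomial time, for any number of groups, any page sizes, and any non-increasing discounts (Theorem~\ref{thm:main}). The same lottery then keeps $2/3$ of the utility for every nonnegative vector of item utilities.

We also find the exact dependence on the steepness of the discounts. Suppose that on each page after the first, the last discount is at least $\lambda$ times the first. Then the best possible guarantee is $2/(3-\lambda)$ (Theorems~\ref{thm:main} and~\ref{thm:tight}). In particular, for DCG and pages of any common size, every item can keep $10/11$ of its exposure.

The result of \cite{GMDL23} has two features that ours lacks. It preserves the probability that each item is on each page, and it allows nested (laminar) groups. We prove that asking for \emph{either} feature makes their $\alpha$ optimal against the fractional ranking, for instance under every geometric discount (Theorem~\ref{thm:alpha}). So disjoint and laminar groups, which have the same guarantee in \cite{GMDL23}, can differ by a factor of order $k$. Finally, we show that when the discounts are part of the input, maximizing utility under quotas for disjoint groups is APX-hard, even without individual fairness constraints (Theorem~\ref{thm:hard}).

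\paragraph{Outline.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the theorems and the algorithm. Section~\ref{sec:overview} explains the ideas, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} lists what remains open. The appendices treat two lossless cases and prefix-based individual fairness.

\section{Related Work}\label{sec:related}

\paragraph{Individually fair ranking.}
Expected exposure is a standard measure of what an item gets from a ranking \cite{SJ18,BGW18}. Kletti, Renders, and Loiseau \cite{KRL22} describe the exposure vectors that are achievable when there are no quotas. Singh, Kempe, and Joachims \cite{SKJ21} instead give each item a lower bound on its probability of being in each prefix. None of these works enforces quotas in every draw.

\paragraph{Quotas in every draw.}
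Earlier results depend on where the quotas are placed.

\smallskip\noindent\textit{Quotas on prefixes.}
For disjoint groups, Celis, Straszak, and Vishnoi \cite{CSV18} maximize utility exactly. Garc\'ia-Soriano and Bonchi \cite{GB21} use exact optimization as an oracle to compute maxmin-fair lotteries. Ando and Yokoi \cite{AY26} find closest rankings under flag matroid constraints on prefixes. By Theorem~\ref{thm:hard}, exact optimization of utility does not extend to quotas on pages unless $\mathrm P=\mathrm{NP}$.

\smallskip\noindent\textit{Quotas on blocks.}
Gorantla, Deshpande, and Louis \cite{GDL21} study how far such quotas push items down a given ranking. Benabbou et al.\ \cite{BCH18} prove NP-hardness and give a $\frac12$-approximation for assignments with general utilities and upper quotas only. The closest work is \cite{GMDL23}, whose model of quotas we use. It shows that the linear program can have a fractional optimum, and that a related problem with prescribed item--position marginals is NP-hard. To our knowledge, its $\alpha$ is the best published guarantee under general lower and upper block quotas.

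\paragraph{Rounding techniques.}
We borrow two tools. The first is rounding with respect to two laminar families, in the form given by Budish, Che, Kojima, and Milgrom \cite{BCKM13}. They also use the device of adding nested ``top'' sets to protect utility. The second is the method of Carr and Vempala \cite{CV02} for turning a bound on an integrality gap into a lottery. Our contribution is the choice of what to round, its sharp analysis, and the lower bounds.

\section{Preliminaries and Model}\label{sec:model}

\paragraph{Ranking problem.}
There are $m$ items and $n\le m$ positions, with discounts $v_1\ge\dots\ge v_n\ge0$. A ranking is a matrix $R\in\{0,1\}^{m\times n}$ whose columns sum to $1$ and whose rows sum to at most $1$. The \emph{exposure} of item $i$ is $(Rv)_i$. For item utilities $\rho\in\R^m_{\ge0}$, the \emph{utility} of $R$ is $\rho^\top Rv$. For a vector or matrix $M$ and a set $S$ of entries, $M(S)$ is the sum of those entries. Claims about running time assume rational inputs. Claims about existence hold for real inputs.

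\paragraph{Fairness constraints.}
The positions are split into consecutive blocks (pages) $B_1,\dots,B_q$, where $B_j=\{a_j,\dots,b_j\}$. There are groups $G_1,\dots,G_p\subseteq[m]$ and integer quotas $L_{j\ell}\le U_{j\ell}$. A family of sets is \emph{laminar} if any two members are disjoint or nested. When the groups are disjoint, we assume that they partition $[m]$, by adding a group with vacuous quotas if needed.

\begin{definition}[\textbf{Fair on average and always fair}]
Let $\cP$ be the set of nonnegative $m\times n$ matrices $D$ with column sums $1$, row sums at most $1$, and
\[
L_{j\ell}\le D(G_\ell\times B_j)\le U_{j\ell}\qquad\text{for all } j\in[q],\ \ell\in[p].
\]
A ranking is \emph{fair} if it lies in $\cP$. A distribution over fair rankings is an \emph{always-fair lottery}.
\end{definition}

\noindent By the Birkhoff--von Neumann theorem, $\cP$ consists of the marginals of those lotteries that meet the quotas in expectation. The individual fairness constraints of \cite{GMDL23} are given by matrices $C,A\in[0,1]^{m\times q}$. A lottery with marginal $D$ satisfies these \emph{$(C,A)$-constraints} if $C_{ij}\le D(\{i\}\times B_j)\le A_{ij}$ for all $i,j$. The general form of the guarantee in \cite{GMDL23} is
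\begin{equation}\label{eq:alpha}
\alpha=\min_{j:\,v_{a_j}>0}\ \frac{v(B_j)}{|B_j|\,v_{a_j}}.
\end{equation}

\begin{problem}[\textbf{Keeping exposure}]\label{prob:main}
Given $D\in\cP$, find an always-fair lottery that \emph{keeps a $\beta$ fraction of the exposure of $D$}, meaning that $\E[(Rv)_i]\ge\beta\,(Dv)_i$ for every item $i$, with $\beta$ as large as possible.
\end{problem}

\begin{definition}[\textbf{Flatness}]
For $\lambda\in[0,1]$, the discounts are \emph{$\lambda$-flat} if $v_{b_j}\ge\lambda v_{a_j}$ for all $j\ge2$.
\end{definition}

\noindent All discounts are $0$-flat, and no condition is placed on the first block. We use the following consequence of total unimodularity.

\begin{fact}[\cite{BCKM13}]\label{fact:round}
Let $\mathcal F_1,\mathcal F_2$ be laminar families on a finite set $\Omega$, and let $x\in\R^\Omega$. There is a random integer vector $X$ with $\E X=x$ such that $\floor{x(S)}\le X(S)\le\ceil{x(S)}$ always holds for every singleton $S$ and every $S\in\mathcal F_1\cup\mathcal F_2$. Such a distribution, with support of polynomial size, can be computed in polynomial time.
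\end{fact}

\subsection{Challenges in Solving Problem~\ref{prob:main}}

The algorithm of \cite{GMDL23} decides which items go to which block and then sorts each block. Exposure is lost when the valuable items of a block tend to arrive together, because only one of them can come first. One would like to control the number of valuable items in each block. Together with the constraints on items and on groups, this gives three laminar families, so Fact~\ref{fact:round} does not apply. Theorem~\ref{thm:alpha} shows that the obstacle is real: the constraints can force $k$ valuable items to arrive all at once or not at all.

\section{Theoretical Results}\label{sec:results}

\subsection{Main Algorithmic Result}

\paragraph{Our approach.}
Quotas for disjoint groups cannot tell two members of a group apart. We therefore round only the number of seats that each group has in each block, and choose the items afterwards.

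\begin{theorem}[\textbf{Main algorithmic result}]\label{thm:main}
Suppose that the groups are disjoint and the discounts are $\lambda$-flat. There is a polynomial-time algorithm that, given $D\in\cP$, outputs an always-fair lottery with
\[
\E[(Rv)_i]\ \ge\ \frac{2}{3-\lambda}\,(Dv)_i\ \ge\ \frac23\,(Dv)_i\qquad\text{for every item } i.
\]
\end{theorem}

\noindent For example, let $D$ maximize $\rho^\top Dv$ over $\cP$, subject to a floor on each item's exposure. The lottery then attains a $\frac2{3-\lambda}$ fraction of this optimum and of every floor.

For DCG, $v_t=1/\log(1+t)$. If all blocks have size $k$, then the discounts are $\frac45$-flat, so the guarantee is at least $\frac{10}{11}$. To check this, let $j\ge2$ and $u=a_j+1$, so that $b_j+1\le 2u-3$. The AM--GM inequality gives $12(2u-3)^4\le(8u/5)^5\le12u^5$. Hence $4\log(b_j+1)\le5\log(a_j+1)$.

\subsection{Lower Bounds}

The guarantee of Theorem~\ref{thm:main} cannot be improved for any $\lambda$, whatever the running time.

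\begin{theorem}[\textbf{Matching lower bound}]\label{thm:tight}
For all $\lambda\in[0,1)$, $k\ge2$, and $\eps>0$, there is an instance with disjoint groups, blocks of size $k$, $\lambda$-flat discounts, and a matrix $D\in\cP$ for which no always-fair lottery keeps a $\frac2{3-\lambda}+\eps$ fraction of the exposure of $D$.
\end{theorem}

\noindent The next theorem shows that both restrictions in Theorem~\ref{thm:main} are needed. Its hypothesis covers the geometric discounts $v_t=\gamma^{t-1}$ with $0<\gamma<1$, for which $\alpha\to1/k$ as $\gamma\to0$.

\begin{theorem}[\textbf{When $\alpha$ is optimal}]\label{thm:alpha}
Let $k\ge2$ and $\eps>0$. Let $v_1\ge v_2\ge\cdots$ be positive and satisfy $v_{t+k}=\eta v_t$ for all $t$ and some $\eta<1$. With blocks of size $k$, so that $\alpha=\frac{v_1+\dots+v_k}{kv_1}$, each of the following occurs in some instance.
\begin{enumerate}
\item The groups are disjoint and some $D\in\cP$ with $\rho^\top Dv>0$ satisfies the $(C,A)$-constraints. Every always-fair lottery that satisfies them has expected utility less than $(\alpha+\eps)\rho^\top Dv$.
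\item The groups are laminar, with two levels. For some $D\in\cP$, no always-fair lottery keeps an $\alpha+\eps$ fraction of the exposure of $D$.
\end{enumerate}
\end{theorem}

\noindent The rounding of \cite{GMDL23} attains $\alpha$ in both settings (Lemma~\ref{lem:block}). The bounds above compare with a fractional ranking. Our last result compares with the best fair ranking.

\begin{theorem}[\textbf{Hardness}]\label{thm:hard}
For every fixed $\eps>0$, given disjoint groups, blocks, quotas, $\rho$, and $v$, it is NP-hard to find a fair ranking whose utility is at least $\frac{84}{85}+\eps$ times the maximum.
\end{theorem}

\subsection{Overview of the Algorithm}

Algorithm~\ref{alg:round} rounds $D$ for one utility vector $\rho$. The lottery in Theorem~\ref{thm:main} is obtained by calling it on polynomially many vectors $\rho$ (Lemma~\ref{lem:dual}).

\begin{algorithm}[ht]
\caption{Rounding for one utility vector}\label{alg:round}
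\begin{algorithmic}[1]
\Require $D\in\cP$ and $\rho\ge0$, with the items relabeled so that $\rho_1\ge\dots\ge\rho_m$
\State \textit{(Count)} For $\ell\in[p]$, $j\in[q]$, and $\theta\in[m]$, set
\[
x_{\ell j}=D(G_\ell\times B_j),\qquad y_{\ell j}=x_{\ell1}+\dots+x_{\ell j},\qquad F_j(\theta)=\{\ell: y_{\ell j}\le|G_\ell\cap[\theta]|\}.
\]
\State \textit{(Round)} Apply Fact~\ref{fact:round} to $x$, where $\mathcal F_1$ consists of the sets $\{\ell\}\times[j]$ and $\mathcal F_2$ of the sets $F_j(\theta)\times\{j\}$.
\State \textit{(Fill)} For each outcome $X$, build a ranking as follows. For $j=1,\dots,q$, put in $B_j$ the $X_{\ell j}$ unused items of $G_\ell$ with the smallest labels, for each $\ell$. Sort $B_j$ by label.
\State \Return a ranking of largest utility among those built.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Overview}\label{sec:overview}

Fix $\theta$ and call the items of $[\theta]$ \emph{top} items. Each group spends its top items first. So in a given block, a group supplies only top items, or no top items, or runs out of top items partway through. In the last case we say that it \emph{straddles} the block.

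The groups of the first kind form a set that grows with $\theta$. Hence one laminar family controls their total contribution for all $\theta$ at once. We have no joint control over the straddlers, and they may all fluctuate in the same direction. However, a straddler brings fewer top items to this block only when it has placed more of them in earlier blocks, where they earn at least as much exposure. That earlier exposure pays for the loss, and a pointwise inequality (Lemma~\ref{lem:rv}) gives the constant $2/3$. Each group straddles at most one block, which gives the improvement to $2/(3-\lambda)$.

The lower bounds use low-ranked blocks to tie together choices made near the top. For Theorem~\ref{thm:tight} we chain copies of Example~\ref{ex:intro}, so that blocks alternate between two valuable items and none. For Theorem~\ref{thm:alpha} the constraints can distinguish members of a group. A valuable item that misses its block can then be forced \emph{down} the ranking, and nothing pays for the loss.

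\section{Proofs of Theoretical Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Notation.}
Let $X$ be the random matrix from Step 2 of Algorithm~\ref{alg:round}, and let $R$ be the ranking built from it. Put $Y_{\ell j}=X_{\ell1}+\dots+X_{\ell j}$ and $y_{\ell0}=Y_{\ell0}=0$.

\subsubsection{Fairness Guarantee}

\begin{lemma}\label{lem:fair}
$R$ is always a fair ranking.
\end{lemma}
\begin{proof}
The family $\mathcal F_1$ is a chain in each row. Since $F_j(\theta)$ grows with $\theta$, the family $\mathcal F_2$ is a chain in each column. So both are laminar. We have $y_{\ell j}\le|G_\ell|$, so $F_j(m)=[p]$ and $\sum_\ell X_{\ell j}=|B_j|$. Also $Y_{\ell q}\le\ceil{y_{\ell q}}\le|G_\ell|$, so no group runs out of items. Finally, $X_{\ell j}$ is the floor or the ceiling of $x_{\ell j}$. It is therefore nonnegative and meets the integer quotas.
\end{proof}

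\subsubsection{Utility Guarantee}

\begin{lemma}\label{lem:rv}
Let $K,s\ge0$ and $r\ge1$ be integers. Let $\xi\in\{0,1\}$ and $Z\in\{0,\dots,s\}$ be arbitrarily dependent random variables such that $Q=K+\xi-Z$ is nonnegative. Then $\delta=\min(r,\E Q)-\E\min(r,Q)$ satisfies
\[
\text{(i)}\quad 2\delta\le s,\qquad\qquad\text{(ii)}\quad 2\delta\le\E\min(r,Q)+\E Z.
\]
\end{lemma}
\begin{proof}
(i) If $s=0$, then $Q\in\{K,K+1\}$. The function $\min(r,\cdot)$ is affine on $[K,K+1]$, so $\delta=0$. Let $s\ge1$. The identity $2\min(r,u)=r+u-|u-r|$ gives
\[
2\delta=\E|Q-r|-|\E Q-r|\le\E|Q-\E Q|\le\frac{s+1}2\le s.
\]
Here we used that $Q$ lies in an interval of length $s+1$, so its standard deviation is at most $\frac{s+1}2$.

(ii) If $r>K$, then $Q\le r$ and $\delta=0$. Let $r\le K$ and put $W=3\min(r,Q)+Z$. The claim is equivalent to $\E W\ge2\min(r,\E Q)$. We have
\[
W=2Q+K+\xi\ge K+Q\quad\text{if } Q\le r,\qquad\qquad W\ge3r\quad\text{if } Q>r.
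\]
If $K\ge2r$, then $W\ge2r$ in both cases. If $K<2r$, then $Q\le K+1\le2r$, so $W\ge r+Q$ in both cases. Taking expectations proves the claim.
\end{proof}

\begin{lemma}\label{lem:utility}
$\E[\rho^\top Rv]\ge\frac2{3-\lambda}\,\rho^\top Dv$.
\end{lemma}
\begin{proof}
The vector $\rho$ is a nonnegative combination of the indicator vectors of the sets $[\theta]$. So it suffices to fix $\theta$ and compare the total exposure of the top items $[\theta]$ under $R$ and under $D$. Let $d_t=v_t-v_{t+1}\ge0$, where $v_{n+1}=0$. For any $m\times n$ matrix $M$,
\begin{equation}\label{eq:abel}
\sum_{i\le\theta}(Mv)_i=\sum_{t=1}^n d_t\,M([\theta]\times[t]).
\end{equation}
Write $c_\ell=|G_\ell\cap[\theta]|$ and $N(t)=R([\theta]\times[t])$.

\paragraph{Step 1 (The deficit at a position):}
The number of top items in the first $j$ blocks of $R$ is $P_j=\sum_\ell\min(c_\ell,Y_{\ell j})$. Since $c_\ell$ is an integer and $Y_{\ell j}$ is the floor or the ceiling of its mean,
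\begin{equation}\label{eq:EP}
\E P_j=\sum_\ell\min(c_\ell,y_{\ell j})\ \ge\ D\big([\theta]\times(B_1\cup\dots\cup B_j)\big).
\end{equation}
The inequality holds because, in these blocks, $D$ gives the top items of $G_\ell$ a mass of at most $c_\ell$ and at most $y_{\ell j}$.

Let $t$ be the $r$-th position of $B_j$, and let $Q=P_j-P_{j-1}$ be the number of top items in $B_j$. Blocks are sorted, so $N(t)=P_{j-1}+\min(r,Q)$. Define $\delta(t)=\min(r,\E Q)-\E\min(r,Q)$. Each column of $D$ sums to $1$, so \eqref{eq:EP} gives
\begin{equation}\label{eq:deficit}
D([\theta]\times[t])\le\min(\E P_{j-1}+r,\ \E P_j)=\E N(t)+\delta(t).
\end{equation}

\paragraph{Step 2 (Charging the deficit to the straddlers):}
Let $S_j=\{\ell:y_{\ell,j-1}<c_\ell<y_{\ell j}\}$ and $s_j=|S_j|$. The sets $S_1,\dots,S_q$ are disjoint. Group $\ell$ contributes $\min(c_\ell,Y_{\ell j})-\min(c_\ell,Y_{\ell,j-1})$ to $Q$, and there are three cases.
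\begin{itemize}
\item If $\ell\in F_j(\theta)$, then $Y_{\ell j}\le c_\ell$ and the contribution is $X_{\ell j}$.
\item If $\ell\in S_j$, then $Y_{\ell,j-1}\le c_\ell\le Y_{\ell j}$ and the contribution is $c_\ell-Y_{\ell,j-1}$.
\item Otherwise $c_\ell\le y_{\ell,j-1}$, so $c_\ell\le Y_{\ell,j-1}$ and the contribution is $0$.
\end{itemize}
Writing $F=F_j(\theta)\times\{j\}$, we get $Q=K+\xi-Z$ with
\[
K=\floor{x(F)}+\sum_{\ell\in S_j}\big(c_\ell-\floor{y_{\ell,j-1}}\big),\quad
\xi=X(F)-\floor{x(F)},\quad
Z=\sum_{\ell\in S_j}\big(Y_{\ell,j-1}-\floor{y_{\ell,j-1}}\big).
\]
Lemma~\ref{lem:rv} applies with $s=s_j$. When $j=1$ we have $Z=0$, so it applies with $s=0$. Moreover $\delta(b_j)=0$, because $Q\le|B_j|$. Part (i) of the lemma now bounds the total deficit $\Delta=\sum_td_t\delta(t)$:
\begin{equation}\label{eq:loss}
2\Delta\le\sum_{j\ge2}s_j\,(v_{a_j}-v_{b_j}).
\end{equation}

Next we claim that, for every position $t$,
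\begin{equation}\label{eq:gain}
\E N(t)\ge2\delta(t)+\sum_{h:\,b_h\le t}s_h.
\end{equation}
Let $t\in B_j$. A group $\ell\in S_h$ contributes $c_\ell\ge1$ to the sum in \eqref{eq:EP} for every block index that is at least $h$. If $t=b_j$, this gives $\E N(t)=\E P_j\ge\sum_{h\le j}s_h$, as required. Suppose that $t<b_j$. The groups of $S_j$ contribute $\sum_{\ell\in S_j}y_{\ell,j-1}\ge\E Z$ to $\E P_{j-1}$. By part (ii) of the lemma,
\[
\E N(t)=\E P_{j-1}+\E\min(r,Q)\ge\sum_{h<j}s_h+\E Z+\E\min(r,Q)\ge\sum_{h<j}s_h+2\delta(t).
\]

\paragraph{Step 3 (Summing over positions):}
Let $V=\sum_td_t\,\E N(t)$ be the expected exposure of the top items, and let $\Sigma=\sum_js_jv_{b_j}$. Multiplying \eqref{eq:gain} by $d_t$ and summing gives $V\ge2\Delta+\Sigma$. By flatness, $\lambda(v_{a_j}-v_{b_j})\le(1-\lambda)v_{b_j}$ for $j\ge2$, so \eqref{eq:loss} gives $2\lambda\Delta\le(1-\lambda)\Sigma$. Hence
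\[
(1-\lambda)V\ge2(1-\lambda)\Delta+2\lambda\Delta=2\Delta.
\]
By \eqref{eq:abel} and \eqref{eq:deficit}, the exposure of the top items under $D$ is at most $V+\Delta\le\frac{3-\lambda}2V$.
\end{proof}

\subsubsection{Completing the Proof of Theorem~\ref{thm:main}}

The last step is the argument of Carr and Vempala \cite{CV02}, which we include for completeness.

\begin{lemma}\label{lem:dual}
Let $e\in\R^m_{\ge0}$. Suppose that for every $\rho\ge0$ there is a fair ranking $R$ with $\rho^\top Rv\ge\rho^\top e$. Then some always-fair lottery has $\E[Rv]\ge e$. If $R$ can be found from $\rho$ in polynomial time, then so can the lottery.
\end{lemma}
\begin{proof}
For a set $\cL$ of fair rankings, let
\[
\mathrm{val}(\cL)=\sup\{\rho^\top e:\ \rho\ge0,\ \rho^\top Rv\le1\text{ for all } R\in\cL\}.
\]
If $\mathrm{val}(\cL)\le1$, then linear programming duality gives weights $w_R\ge0$ on $\cL$ with $\sum_Rw_R\le1$ and $\sum_Rw_RRv\ge e$. Putting the remaining weight on any fair ranking gives the lottery. By hypothesis, the set of all fair rankings has value at most $1$. This proves existence.

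For the algorithm, note that a finite value is attained at a vertex defined by $m$ constraints. So there is a $\tau>0$ of polynomial bit length, independent of $\cL$, such that $\mathrm{val}(\cL)<1+\tau$ implies $\mathrm{val}(\cL)\le1$. The system
\[
\rho\ge0,\qquad\rho^\top e\ge1+\tau,\qquad\rho^\top Rv\le1\ \text{ for all fair } R
\]
is infeasible, and at any point we can find a violated inequality in polynomial time. The ellipsoid method \cite[Theorem 6.4.1]{GLS88} detects infeasibility in polynomial time. Let $\cL$ be the set of rankings that it encounters. The same run is valid for the system restricted to $\cL$, which is therefore also infeasible. Thus $\mathrm{val}(\cL)\le1$, and the weights solve a linear program of polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Fact~\ref{fact:round} and Lemmas~\ref{lem:fair} and~\ref{lem:utility}, Algorithm~\ref{alg:round} runs in polynomial time and returns a fair ranking of utility at least $\frac2{3-\lambda}\rho^\top Dv$. Apply Lemma~\ref{lem:dual} with $e=\frac2{3-\lambda}Dv$.
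\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\paragraph{Conventions for the lower bounds.}
We take $m=n$, so every item is ranked. A group is \emph{allowed} only in the blocks we name, and has upper quota $0$ elsewhere. We specify the number of \emph{seats} in each block. To bring the blocks to size $k$, we add one group of padding items with utility $0$ and with an exact quota in each block.

Moving an item's mass within a block does not affect the quotas. So if some items have total mass $1$ in a block, we may give them its first position and spread the other items evenly over the remaining positions. Finally, a lottery that keeps a $\beta$ fraction of the exposure of $D$ has expected utility at least $\beta\rho^\top Dv$ for every $\rho\ge0$. It therefore suffices to bound the utility of fair rankings for one $\rho$.

\paragraph{Construction.}
Let $N\ge2$ be even. The blocks, in order, are $B_0,B_1,\dots,B_N,T_1,\dots,T_{N/2}$. Each of $B_1,\dots,B_{N-1}$ has two seats, and every other block has one. The groups are as follows.
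\begin{itemize}
\item For $j\in[N]$, the group $H_j=\{g_j,\bar g_j\}$ must have exactly one item in $B_j$. It is also allowed in $B_{j-1}$ and $T_{\ceil{j/2}}$.
\item For $i\in[N/2]$, the group $\{f_i\}$ is allowed in $B_{2i-1}$ and $B_{2i\bmod N}$.
\end{itemize}
The items $g_j$ have utility $1$ and all others have utility $0$. All discounts in $B_0$ are $1$. For $1\le j<N$, the first position of $B_j$ has discount $\lambda^{j-1}$, where $0^0=1$, and its other positions have discount $\lambda^j$. All later discounts are $\lambda^{N-1}$. These discounts are non-increasing and $\lambda$-flat.

\paragraph{Fair rankings.}
Let $\chi_j\in\{0,1\}$ indicate that $H_j$ has an item in $B_{j-1}$, and let $\chi_{N+1}=\chi_1$. The block $T_i$ has one seat, so $\chi_{2i-1}+\chi_{2i}=1$. The block $B_{j-1}$ holds the one item $f_i$ that is allowed there exactly when $\chi_j=0$. Each $f_i$ is ranked once, so $\chi_{2i}+\chi_{2i+1}=1$. Thus $\chi$ alternates. Conversely, both alternating sequences arise from fair rankings.

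For $1\le j<N$, consider the prefix that ends at the first position of $B_j$. Of the items with utility $1$, only $g_1,\dots,g_{j+1}$ can lie in it. If all of them did, then $g_{j+1}$ would be first in $B_j$ and $g_j$ would be in $B_{j-1}$. This would give $\chi_j=\chi_{j+1}=1$. So the prefix holds at most $j$ such items, and the $(j+1)$-th of them in the ranking has discount at most $\lambda^j$. Hence every fair ranking has utility at most $\sum_{j=0}^{N-1}\lambda^j\le\frac1{1-\lambda}$.

\paragraph{The fractional ranking.}
For each alternating sequence, take a fair ranking in which every $g_j$ precedes $\bar g_j$. In the average of the two, $g_j$ has mass $\frac12$ in $B_{j-1}$ and mass $\frac12$ in $B_j$. Obtain $D\in\cP$ by giving the first position of $B_j$ to $g_j$ and $g_{j+1}$, for each $1\le j<N$. Counting also the mass of $g_1$ in $B_0$, we get
\[
\rho^\top Dv\ge\frac12+\sum_{j=1}^{N-1}\lambda^{j-1}\ \xrightarrow{\ N\to\infty\ }\ \frac{3-\lambda}2\cdot\frac1{1-\lambda}.
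\]
Taking $N$ large proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:alpha}}

We first record that $\alpha$ is attainable in both settings. This is the rounding of \cite{GMDL23}, with the blocks shuffled instead of sorted.

\begin{lemma}\label{lem:block}
For laminar groups and $D\in\cP$, one can sample in polynomial time from an always-fair lottery that puts each item $i$ in each block $B_j$ with probability $D(\{i\}\times B_j)$ and keeps an $\alpha$ fraction of the exposure of $D$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:round} to the numbers $D(\{i\}\times B_j)$, indexed by $[m]\times[q]$. One family consists of the rows. The other consists of the columns and the sets $G_\ell\times\{j\}$. Order each block uniformly at random. Then item $i$ has expected exposure $\sum_jD(\{i\}\times B_j)\,v(B_j)/|B_j|$, which is at least $\alpha(Dv)_i$ by \eqref{eq:alpha}.
\end{proof}

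\paragraph{Construction.}
Choose an integer $h\ge1$ such that $\zeta=\eta^h<\eps/k$. For $c\in[k]$, let the \emph{main block} $M_c$ be block number $1+(c-1)h$. It has $k$ seats and discounts $\zeta^{c-1}v_1,\dots,\zeta^{c-1}v_k$. The other blocks among the first $kh$ hold only padding. After these come the \emph{link blocks}, whose discounts are at most $\zeta^kv_1$. They are $T_{\rm in}$ with one seat, $T_{\rm out}$ with $k-1$ seats, and $T_{cs}$ with one seat for each $c\in[k]$ and $s\in[k-1]$. Write $T_{c0}=T_{\rm in}$ and $T_{ck}=T_{\rm out}$.

For $c,s\in[k]$, the group $\{g_{cs},\bar g_{cs}\}$ must have exactly one item in $M_c$. We further require that
\begin{equation}\label{eq:allowed}
g_{cs}\text{ lies in } M_c\text{ or } T_{cs},\qquad\qquad \bar g_{cs}\text{ lies in } M_c\text{ or } T_{c,s-1}.
\end{equation}
For part 1, we impose \eqref{eq:allowed} by taking $C=0$, with $A_{ij}=0$ for the forbidden pairs and $A_{ij}=1$ otherwise. For part 2, we impose it by adding the singletons $\{g_{cs}\}$ and $\{\bar g_{cs}\}$ as groups, with upper quota $0$ in the forbidden blocks. The item $g_{cs}$ has utility $\zeta^{-(c-1)}$, and all other items have utility $0$.

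\paragraph{Fair rankings.}
Consider a fair ranking that obeys \eqref{eq:allowed}, and let $\chi_{cs}$ indicate that $g_{cs}$ is in $M_c$. Counting the items in $T_{cs}$ gives $(1-\chi_{cs})+\chi_{c,s+1}=1$ for $1\le s<k$. So $\chi_{cs}$ does not depend on $s$. Counting the items in $T_{\rm in}$ gives $\sum_c\chi_{c1}=1$. Hence exactly one main block holds all its items $g_{cs}$, and the others hold none of theirs. Each of these $k$ choices is feasible.

The chosen block contributes $v_1+\dots+v_k$ to the utility. Each of the other $k(k-1)$ items $g_{cs}$ is in a link block and contributes at most $\zeta v_1$. So the utility is at most $kv_1(\alpha+(k-1)\zeta)<(\alpha+\eps)kv_1$.

\paragraph{The fractional ranking.}
Average the $k$ choices. Each $g_{cs}$ then has mass $1/k$ in $M_c$, so we may give the first position of $M_c$ to $g_{c1},\dots,g_{ck}$. The resulting $D\in\cP$ obeys \eqref{eq:allowed} and has $\rho^\top Dv\ge kv_1$. Both parts follow. \qed

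\subsection{Proof of Theorem~\ref{thm:hard}}

We may assume that $\eps$ is rational and less than $\frac1{85}$. It is NP-hard to find a cut in a multigraph with at least $\frac{16}{17}+\eps$ times the maximum number $\kappa$ of edges \cite{Has01,TSSW00}. Give each vertex $u$ a Boolean variable $z_u$. For each edge $uw$, form the two conjunctions $z_u\wedge\neg z_w$ and $\neg z_u\wedge z_w$. An assignment satisfies as many conjunctions as it cuts edges. Some cut contains half of the edges, so the number $N$ of conjunctions is at most $4\kappa$.

\paragraph{Construction.}
For $c=1,\dots,N$ in order, create a block $E_c$ of size one, a block $M_c$ of size two, and groups $H_c=\{g_c,\bar g_c\}$, $\{h_c\}$, $\{f_c\}$, $\{f'_c\}$. The block $M_c$ must contain exactly one item of $H_c$. Two seats remain, which we call \emph{switches}. The seat in $E_c$ goes to $H_c$ (on) or to $f_c$ (off). The other seat in $M_c$ goes to $h_c$ (on) or to $f'_c$ (off). At each switch, the group that does not get the seat has one item left over.

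Label the two switches with the two literals of conjunction $c$. A switch \emph{votes} for the value of its variable that makes its literal true when it is on, and false when it is off. Order the switches of each variable cyclically. For each switch $\sigma$ with successor $\sigma'$, append a block of size one to the end of the ranking. Two groups are allowed in it: the one left over when $\sigma$ votes $1$, and the one left over when $\sigma'$ votes $0$. This block receives exactly one item if and only if the two votes agree. So the switch settings of fair rankings correspond exactly to the assignments.

Let $\zeta=\eps/2$. The three positions of $E_c\cup M_c$ have discounts $\zeta^c,\zeta^c,\zeta^{c+1}$, and the appended blocks have discount $\zeta^{N+1}$. The items $g_c$ and $h_c$ have utility $\zeta^{-c}$, and all others have utility $0$. All numbers have polynomial bit length.

\paragraph{Analysis.}
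Each of $g_c,h_c$ contributes $1$ if it is in one of the first two positions of $E_c\cup M_c$, and at most $\zeta$ otherwise. For any setting of the switches, $g_c$ can be placed first in $M_c$. Both items can contribute $1$ if and only if both switches are on. Hence the maximum utility is at least $N+\kappa$. Conversely, a fair ranking of utility $V$ yields a cut of size at least $V-N-2\zeta N$. If $V\ge(\frac{84}{85}+\eps)(N+\kappa)$, then this size is at least
\[
\kappa-\Big(\frac1{85}-\eps\Big)(N+\kappa)-\eps N\ \ge\ \Big(\frac{16}{17}+\eps\Big)\kappa,
\]
where we used $N\le4\kappa$. \qed

\section{Limitations and Conclusion}\label{sec:conclusion}

Enforcing block quotas for disjoint groups in every draw, rather than on average, costs each item at most a $\frac{1-\lambda}{3-\lambda}$ fraction of its exposure, and this is sharp. With constrained block probabilities or with nested groups, the factor $\alpha$ of \cite{GMDL23} is sharp in the worst case.

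These statements compare with a fractional ranking. They do not determine the best polynomial-time ratio against the best always-fair lottery. Our examples use lower quotas, and quotas that differ from block to block. Better constants may hold when all blocks have the same quotas, or when there are only upper quotas. We also do not claim that $10/11$ is optimal for DCG. Finally, for prefix-based individual fairness we show only that the right constant lies between $1/2$ and $2/3$ (Appendix~\ref{app:prefix}).

\appendix

\section{Two Cases With No Loss}

Example~\ref{ex:intro} has three groups, and its quotas leave some counts undetermined. Both features are necessary.

\begin{proposition}
Suppose that the groups partition the items, and that $p=2$ or $L=U$. For every $D\in\cP$, an always-fair lottery with $\E[Rv]=Dv$ can be found in polynomial time.
\end{proposition}
\begin{proof}
The total exposure is always $\sum_tv_t$, so $\E[Rv]\ge Dv$ implies equality. By Lemma~\ref{lem:dual} and \eqref{eq:abel}, it suffices to find, for each labeling of the items, an always-fair lottery of polynomial support with $\E R([\theta]\times[t])\ge D([\theta]\times[t])$ for all $\theta$ and $t$.

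If $L=U$, then $X=x$ in Algorithm~\ref{alg:round}, so $\delta(t)=0$ in \eqref{eq:deficit}.

If $p=2$, we use systematic sampling \cite{Mad49}. Let $z_t=D(G_1\times[t])$, draw $u$ uniformly from $[0,1)$, and put $Z_t=\floor{z_t+u}$ and $Z_0=0$. Give position $t$ to $G_1$ if $Z_t>Z_{t-1}$, and to $G_2$ otherwise. Each group fills its positions in order of label. There are at most $n+1$ outcomes. On any interval of positions, each group's count is the floor or the ceiling of its mass under $D$. So the ranking is well defined and fair. With $c_\ell=|G_\ell\cap[\theta]|$,
\[
\E R([\theta]\times[t])=\min(c_1,z_t)+\min(c_2,t-z_t)\ge D([\theta]\times[t]).\qedhere
\]
\end{proof}

\section{Prefix-Based Individual Fairness}\label{app:prefix}

Appendix B of \cite{GMDL23} approximates the prefix-based constraints of \cite{SKJ21} additively, using blocks of size two. For disjoint groups, the following multiplicative guarantee holds for blocks of any size.

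\begin{proposition}
For disjoint groups and $D\in\cP$, one can sample in polynomial time from an always-fair lottery with
\[
\Pr[i\text{ is in the first } t\text{ positions}]\ge\tfrac12\,D(\{i\}\times[t])\qquad\text{for all } i\text{ and } t.
\]
The constant $\frac12$ cannot be replaced by any constant larger than $\frac23$.
\end{proposition}
\begin{proof}
Let $t\in B_j$. The lottery of Lemma~\ref{lem:block} ranks $i$ before $B_j$ with probability $D(\{i\}\times[a_j-1])$.

For a second lottery, apply Fact~\ref{fact:round} to $D$ itself. One family consists of the columns. The other consists of all sets $\{i\}\times B_h$, $G_\ell\times B_h$, and $G_\ell\times[n]$. Each outcome fills every position and meets the quotas. It uses each item at most once per block, and each group $G_\ell$ at most $|G_\ell|$ times in total. Keep the first occurrence of each item, and replace later occurrences by distinct unused items of the same group. The result is a fair ranking. It has $i$ in its first $t$ positions with probability at least $D(\{i\}\times\{a_j,\dots,t\})$.

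Choosing each lottery with probability $\frac12$ proves the first claim. Example~\ref{ex:intro} with $t=2$ proves the second.
\end{proof}

\end{document}
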